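# Bandit Learning with Unknown Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that satisfies a user changes who arrives next, and it rarely knows how. We study multiarmed bandits in which the success probability of each of $m$ arms is an unknown $\beta$-smooth function of the arms' shares of past successes. For $m\ge3$ we show that the minimax regret against the optimal policy is $\Theta(T/(\ln T)^{\beta/(m-2)})$. For $\beta\ge1$ this rate is unchanged when all externalities are known to be negative, and a single environment, independent of $T$, forces nearly linear regret. Positive externalities are far easier. At the same smoothness they allow polylogarithmic regret in every fixed environment, and their minimax regret is polynomially smaller than $T$. We determine this minimax regret for all $\beta$. Finally, if the arms divide a fixed audience, ignorance of the externality costs only a constant factor.

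## 1 Introduction

Shah, Blanchet and Johari [12] introduced a bandit model in which an arm that has earned rewards attracts users who like it. They showed that UCB can lock the platform into an inferior arm. Their remedy, Balanced Exploration, keeps all arms equally popular until the best one is identified.

Their regret guarantees concern one mechanism, in which every arm attracts users in proportion to the same power of its popularity. They close by suggesting that other mechanisms, negative externalities in particular, might undo some of their gains. This leaves a basic question: *which feedback loops can a platform learn to manage when it does not know their form?*

We answer this question for smooth externalities that act through market shares. Each arm succeeds with a probability that is an unknown function of the arms' shares of past successes. The platform competes with the optimal policy that knows these functions.

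The difficulty is that shares acquire inertia. After $n$ successes, one more moves them by $O(1/n)$. Over the whole horizon, the platform therefore observes its market along a curve of length $O(\ln T)$. Its regret depends on whether so short a curve can reach the places that matter.

Our results fall into three groups; see Table 1.

**Arbitrary and negative externalities.** With $m\ge3$ arms, the minimax regret is $\Theta(T/(\ln T)^{\beta/(m-2)})$ (Theorems 1 and 3). Average regret $\epsilon$ thus requires a horizon of $\exp(\Theta(\epsilon^{-(m-2)/\beta}))$. One might expect negative externalities to be benign, since they work against lock-in. For $\beta\ge1$ they are as hard as arbitrary ones.

**Positive externalities.** Here each arm performs best as a monopolist, so only $m$ market states need to be examined. Balanced Exploration examines none of them and can have linear regret. An algorithm that hands the market to each arm in turn is minimax optimal (Theorems 2 and 4).

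**A fixed audience.** In [12], the probabilities of preferring the various arms sum to one. Given this identity, an unknown positive externality has the same minimax regret, up to constants, as the known power law (Theorems 2 and 5).

| Externality | Minimax regret | One environment, $T\to\infty$ |
|---|---|---|
| Positive, fixed audience ($\alpha=1$) | $\Theta(T^{2/3}\ln^{1/3}T)$ | always $\tilde O(\ln^2T)$ |
| Positive ($\alpha\le1$) | $\Theta(T^{\frac{m+1}{m+2}}\ln^{\frac1{m+2}}T)$ | always $\tilde O(\ln^2T)$ |
| Negative ($\alpha=0$) | $\Theta(T/\ln^{\frac1{m-2}}T)$ | can be $T/\ln^{O(1)}T$ |
| Arbitrary ($\alpha\ge0$) | $\Theta(T/\ln^{\frac1{m-2}}T)$ | can be $T/\ln^{O(1)}T$ |

*Table 1: Regret in the Lipschitz case $\beta=1$, with $m\ge3$. An arm with share $u$ succeeds with probability of order $u^\alpha$. The notation $\tilde O$ hides powers of $\ln\ln T$.*

## 2 Related work

Our state process is a controlled version of the urn with a general urn function, studied by Hill, Lane and Sudderth [5] and by Arthur, Ermoliev and Kaniovski [2]. Later work on learning under self-reinforcement has considered incentive payments [15], preference shaping [9] and ranking [14]. The last of these observes that popularity must vary if it is to be separated from quality. We use that principle in Section 6.3.

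The closest work in technique is by Agarwal and Brown [1], who recommend menus to an agent whose preferences depend on the histogram of past choices. They prove that visiting a prescribed list of histograms takes time exponential in the length of the tour. The geometric obstruction that we exploit is therefore theirs. They avoid it by assuming that preferences can be extrapolated from a small neighborhood, and they compete with a restricted set of item distributions. We make neither restriction. We turn the obstruction into a regret lower bound for all policies, and show that this bound is attained.

Tang, Ho and Liu [13] let each reward be an unknown Lipschitz function of a geometrically discounted average of that arm's use. They obtain regret $\tilde\Theta(T^{2/3})$, up to powers of $\ln T$, against the best fixed mixture. Discounting removes the growing inertia that we study.

In Lipschitz bandits [6, 7] the learner jumps freely between points, and regret is polynomially smaller than $T$ in every finite dimension. We borrow the device of nested bumps from these papers. Our upper bound uses an analogue, for the Funk metric [11], of classical bounds on Euclidean tours [3, 4].

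## 3 Preliminaries

### 3.1 Model

**Arms and rewards.** There are $m\ge2$ arms, with initial popularities $\theta_a>0$. At time $t$ the platform pulls an arm $I_t$ and receives $X_t\in\{0,1\}$. Let $S_a(t)$ count the successes of arm $a$ through time $t$. Write
$$N(t)=\theta+S(t),\qquad |N|=\sum_aN_a,\qquad x(t)=N(t)/|N(t)|.$$
The share vector $x(t)$ lies in the simplex $\Delta$, whose vertices are $e_1,\dots,e_m$. An *environment* is a map $p:\Delta\to[0,1]^m$. Given the past and $I_t=a$, the reward $X_t$ is Bernoulli with mean $p_a(x(t-1))$.

**Regularity.** Fix $\alpha\ge0$, $\beta>0$ and $L\ge1$. Put $k=\lceil\beta\rceil-1$ and $\gamma=\min\{\beta,1\}$. The Hölder norm $\|\cdot\|_{C^\beta}$ bounds the derivatives along $\Delta$ of orders $0,\dots,k$, and the $(\beta-k)$-Hölder constant of those of order $k$. The class $\mathcal G$ consists of the environments
$$p_a(x)=x_a^\alpha g_a(x),\qquad g_a\ge1/L,\qquad \|g_a\|_{C^\beta}\le L.$$
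The exponent $\alpha$ measures the handicap of an unpopular arm.

**Sign of the externality.** An environment in $\mathcal G$ is *positive* if each $p_a(N/|N|)$ is nondecreasing in $N_a$ and nonincreasing in $N_b$ for $b\ne a$. It is *negative* if both directions are reversed, which requires $\alpha=0$. We denote these classes by $\mathcal G^+$ and $\mathcal G^-$.

Let $\mu_a=p_a(e_a)$ and $\lambda_a(x)=p_a(x)/\mu_a$. The *fixed audience* class $\mathcal G^=$ consists of the positive environments with $\sum_a\lambda_a\equiv1$. The power-law model of [12] is
$$p_a(x)=\mu_a\,x_a^\alpha\Big/\sum_bx_b^\alpha. \tag{1}$$
It belongs to $\mathcal G^=$ if $\beta\le\alpha$ and $L$ is large enough. We assume $\beta\le\alpha$ whenever we discuss $\mathcal G^=$.

**Conventions.** Policies may be randomized and may depend on $T,m,\theta,\alpha,\beta,L$. Positive constants $c,C$ and implied constants depend only on the last five, unless an environment has been fixed. The horizon $T$ is large. Lower bounds assume that $L$ exceeds a constant depending on $m,\alpha,\beta$.

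### 3.2 The oracle and regret

Let $\Gamma_T=\sum_{t\le T}X_t$. In a general environment no single arm need be a good policy, so we use the strongest benchmark.

**Definition 1 (Oracle).** The oracle knows $p$ and uses a policy that maximizes $\mathbb E[\Gamma_T]$. Its expected reward is $\mathrm{OPT}_T(p)$. The regret of a policy is $R_T(p)=\mathrm{OPT}_T(p)-\mathbb E[\Gamma_T]$.

In positive environments this nearly coincides with the benchmark of [12]. Let $\mu^*=\max_a\mu_a$.

**Proposition 1.** *If $p\in\mathcal G^+$, then $\mathrm{OPT}_T(p)\le\mu^*T$, and always pulling an arm with $\mu_a=\mu^*$ earns $\mu^*T-O(T^{1-\gamma}\ln T)$ in expectation.*

Proofs not given in the text are in the Appendix.

## 4 Lower bounds

To see why negative externalities are hard, consider the expected time needed to reach a given vector of success counts. There are negative environments in which this time is essentially the same along every route. The platform can then hold the shares at an interior point of its choice for a constant fraction of the horizon, at no cost. An advantage of size $\epsilon$ hidden at that point is worth order $\epsilon T$.

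Smoothness allows an advantage of size $h^\beta$ inside a ball of radius $h$. A curve of length $O(\ln T)$ misses most such balls unless $h^{m-2}\ln T$ is at least a constant.

**Theorem 1.** *Let $m\ge3$, and fix any policy for each horizon $T$.*

1. *For each large $T$ there is $p\in\mathcal G$ with $R_T(p)\ge cT(\ln T)^{-\beta/(m-2)}$.*
2. *For any sequence $\eta_T\to0$ there is one $p\in\mathcal G$ with $R_T(p)\ge\eta_TT(\ln T)^{-\beta/(m-2)}$ for infinitely many $T$.*
3. *There is one $p\in\mathcal G$ with $R_T(p)\ge T(\ln T)^{-C}$ for all $T$ outside a set of density zero.*

*If $\alpha=0$ and $\beta\ge1$, these environments can be taken in $\mathcal G^-$. All statements hold even if the platform observes the vector $p(x(t))$ exactly at every time $t$.*

For the positive classes, define
$$d_0=m-1+\max\{1,2\beta\},\qquad d=d_0+\max\{1,\ \beta+(\alpha-1)_+\},$$
$$h_T=\begin{cases}(\ln T/T)^{1/d},&\alpha\le1\le\beta,\\ T^{-1/d},&\text{otherwise,}\end{cases}\qquad n_T=\begin{cases}T^{2\alpha/(2\alpha+1)},&\alpha<1,\\(T/\ln T)^{2/3},&\alpha=1,\\T^{2/3},&\alpha>1.\end{cases}$$

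**Theorem 2.** *Let $m\ge2$. For every policy:*

1. *$\sup_{p\in\mathcal G^+}R_T(p)\ge cTh_T^\beta$, even if each $p_a$ is known to depend on $x_a$ alone.*
2. *$\sup_{p\in\mathcal G^=}R_T(p)\ge cT/\sqrt{n_T}$, even if $p$ is known to have the form (1).*

The number of arms enters $d$ because the costs of exploring different arms multiply. Each time a new arm is brought within $h$ of monopoly, the total count must grow by a factor of about $1/h$.

## 5 Suboptimality of balanced exploration

Balanced Exploration [12] pulls an arm with the fewest successes until each arm has $n$ of them, where $n\to\infty$ and $n=o(T)$. It then commits to the arm that needed the fewest pulls. This compares the arms at equal shares, which can be misleading when they benefit differently from popularity.

**Proposition 2.** *Balanced Exploration has regret $\Omega(T)$ in some fixed positive environment.*

*Proof.* Take $m=2$, $g_1=(1+2x_1)/4$ and $g_2=3/5$. During exploration the shares tend to $(1/2,1/2)$. By the law of large numbers, the average numbers of pulls per success tend in probability to $2^\alpha\cdot2$ and $2^\alpha\cdot5/3$. So arm 2 is selected with probability tending to one, although $\mu_1=3/4>3/5=\mu_2$. Now apply Proposition 1. ∎

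## 6 Optimal algorithms

Balancing remains useful as a way to travel between states. A *balanced move* to a target count vector repeatedly pulls the least popular arm among those still below their targets, breaking ties by index.

### 6.1 Tour exploration

Counts never decrease. Hence a population $ny$, with $y\in\Delta$, can grow into $n'y'$ exactly when $n'\ge ne^{F(y,y')}$, where
$$F(y,y')=\ln\max_a(y_a/y_a')\ge0.$$
This is the Funk metric. It is asymmetric and satisfies the triangle inequality. We explore the grid
$$\mathcal Y_M=\{z/M:\ z\in\mathbb Z^m,\ z_a\ge1\text{ for all }a,\ |z|=M\}.$$
Although $F$ blows up near the boundary, this grid has a short tour.

**Lemma 1.** *The points of $\mathcal Y_M$ can be ordered as $y^1,\dots,y^J$ so that $\sum_iF(y^i,y^{i+1})\le C(M^{m-2}+\ln M)$.*

Let $M$ be the largest integer with $M^{m-2}+\ln M\le c_1\ln T$, where $c_1$ is a sufficiently small constant. Set
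$$n_1=T^{1/4},\qquad n_{i+1}=n_ie^{F(y^i,y^{i+1})},\qquad H=\lceil T^{1/8}\rceil,$$
$$\xi=\frac1{2(\alpha+2)^2},\qquad s=\lceil T^{1-(\alpha+2)\xi}\rceil.$$
Write $G_a=1/g_a$.

**Definition 2 (Tour Exploration).**

1. *Exploration phase.* For $i=1,\dots,J$, make a balanced move to $S=\lfloor n_iy^i\rfloor+(i-1)H\mathbf1$. Then collect $H$ successes from each arm in turn. Let $\hat G_a(y^i)$ be the average, over these successes of arm $a$, of $x_a^\alpha$ times the number of pulls needed, where $x_a$ is the share during those pulls. Extend $\hat G_a$ to $\Delta$ by local interpolation of degree $k$ (Appendix A.4), and clip it to $[1/L,L]$.
2. *Exploitation phase.* Make a balanced move to $S=s\mathbf1$. Assign the estimated duration $x_a^{-\alpha}\hat G_a(x)$ to a success of arm $a$ at shares $x$. Find a longest sequence of successes whose estimated total duration is at most $T$. Follow it, pulling each prescribed arm until it succeeds. Afterwards pull arbitrarily.

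Dynamic programming over $O(T^m)$ count vectors finds the required sequence.

**Theorem 3.** *Uniformly over $p\in\mathcal G$, Tour Exploration has regret $O(T(\ln T)^{-\beta/(m-2)})$ if $m\ge3$, and $O(T^{1-c})$ if $m=2$.*

Together with Theorem 1, this determines the minimax regret for $m\ge3$. It also shows that three arms are necessary for the obstruction.

### 6.2 Rotating monopoly

In a positive environment it suffices to estimate the numbers $\mu_a$. We drive the shares toward each vertex in turn and apply Richardson extrapolation.

**Definition 3 (Rotating Monopoly).** Given positive integers $B$ and $n_0$, let $n_j=B^jn_0$.

1. *Exploration phase.* For $j=1,\dots,m$, make a balanced move to $S=n_{j-1}\mathbf1$, and then pull arm $j$ until $S_j=n_j$. Let $W_i$ be the number of these pulls made while $S_j=i$, and let $u_i$ be the value of $1-x_j$ during them. Put $H_j=\lfloor n_j/(k+2)\rfloor$. For each $0\le i<H_j$, evaluate at zero the polynomial of degree at most $k$ through the points
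$$(u_{i+lH_j},\,W_{i+lH_j}),\qquad l=1,\dots,k+1.$$
Let $\hat\nu_j$ be the average of these values.
2. *Exploitation phase.* Make a balanced move to $S=n_m\mathbf1$. Then always pull an arm $\hat a\in\arg\min_j\hat\nu_j$.

**Theorem 4.** *Rotating Monopoly satisfies the following.*

1. *With $B=\lceil1/h_T\rceil$ and $n_0=\lceil h_T^{1-2\beta}\rceil$, its regret is $O(Th_T^\beta)$ uniformly over $\mathcal G^+$.*
2. *With $B=\lceil\ln\ln T\rceil$ and $n_0=\lceil\ln T\rceil$, its regret in each fixed $p\in\mathcal G^+$ is $\tilde O(\ln^2T)$ if $\beta\ge1$, and $\tilde O(T^{1-\beta}\ln^\beta T)$ if $\beta<1$.*

### 6.3 Calibrated rotation

With a fixed audience, every state $x$ supplies a linear equation $\sum_ap_a(x)\nu_a=1$ for the unknowns $\nu_a=1/\mu_a$. Tilting the market by a constant factor toward each arm gives a well-conditioned system of such equations.

**Definition 4 (Calibrated Rotation).** Fix an integer $B\ge2$ with $L^2(4/B)^\alpha\le1/(4m)$. Given $n$, let $n_j=B^jn$.

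1. *Exploration phase.* For $j=1,\dots,m$, make a balanced move to $S_j=n_j$ and $S_b=2n_{j-1}$ for $b\ne j$. Then make $n$ uniformly random pulls. Let $\hat P_{ja}$ be $m/n$ times the number of successes of arm $a$ among them.
2. *Exploitation phase.* Let $\hat\nu$ minimize $\|\hat Pw-\mathbf1\|_\infty$ over $w\in[1,L]^m$. Always pull an arm $\hat a\in\arg\min_a\hat\nu_a$.

**Theorem 5.** *Calibrated Rotation satisfies the following.*

1. *With $n=\lceil n_T\rceil$, its regret is $O(T/\sqrt{n_T})$ uniformly over $\mathcal G^=$.*
2. *With $n=\lceil\ln T\ln\ln T\rceil$, its regret in each fixed $p\in\mathcal G^=$ is $\tilde O(T^{1-\alpha}\ln^\alpha T)$ if $\alpha<1$, $\tilde O(\ln^2T)$ if $\alpha=1$, and $\tilde O(\ln T)$ if $\alpha>1$.*

For $\alpha\le1$, part 2 recovers the rates of [12] without the form (1). For $\alpha>1$ it is smaller than the lower bound $\Omega(\ln^\alpha T)$ stated in [12, Theorem 1], so that case of their theorem needs correction. The reason is that recovering from $n$ successes on every arm costs order $\sum_{i\ge n}(n/i)^\alpha=O(n)$.

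## 7 Discussion and conclusions

The results suggest three conclusions.

1. Positive externalities amplify mistakes, but they also tell the platform where to look. Negative externalities give no such guidance, and this makes them much harder to learn.
2. With three or more arms and general externalities, the scarce resource is movement of the market. Exact observations would not improve the regret rate.
3. Whether the arms divide a fixed audience matters more for minimax regret than whether the platform knows the rule of division.

Several questions remain. We have not determined the exponent for $\mathcal G$ when $m=2$, or the rate for $\mathcal G^-$ when $\beta<1$. Our constants depend on $m$, and our algorithms use the horizon.

## Appendix

### A.1 Common tools and proof of Proposition 1

We write $\|\cdot\|$ for the Euclidean norm. Fix a smooth nonincreasing $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. In analyzing an algorithm we let the process continue beyond time $T$, counting rewards only through $T$.

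**Paths and costs.** A *path* is a sequence of steps $N\to N+e_a$. The *cost* of such a step is its mean duration $q_a(N)=1/p_a(N/|N|)\ge1$. Put $Q_t=q_{I_t}(N(t-1))$. Since $X_tQ_t$ has conditional mean one, every policy satisfies
$$\mathbb E\sum_{t\le T}X_tQ_t=T. \tag{2}$$

Conversely, suppose that at time $\tau_0$ we begin to follow a path with $K$ steps, total cost $\mathcal C$, and step costs at most $\bar q$. Its duration $\tau$ is a sum of independent geometric variables, with mean $\mathcal C$ and variance at most $\mathcal C\bar q$. At most $(\tau_0+\tau-T)_+$ of its successes occur after $T$. So, conditionally on the history at $\tau_0$,
$$\mathbb E[\Gamma_T]\ge K-\tau_0-(\mathcal C-T)_+-\sqrt{\mathcal C\bar q}. \tag{3}$$

Define $\rho(h)=1+\int_h^1u^{-\alpha}\,du$.

**Lemma 2.** *If all shares of $N$ are at least $h$, a balanced move from $N$ to $N'$ costs at most $C(|N'|+|N|\rho(h))$.*

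*Proof.* When arm $a$ is advanced from popularity $v$, every other arm $b$ has popularity at most $\max\{N_b,v+1\}$. Indeed, if $b$ has been advanced during the move, it was no more popular than $a$ just before its last advance. The total popularity is thus at most $|N|+m(v+1)$. Since $v\ge\theta_a$, the step costs at most $C(1+(|N|/v)^\alpha)$.

The terms $(|N|/v)^\alpha$ with $v\ge|N|$ are at most one each. Those with $v<|N|$ sum to at most $C\int_{N_a}^{|N|+1}(|N|/v)^\alpha dv\le C|N|\rho(h)$. ∎

**Loss.** In a positive environment, letting $N_a\to\infty$ shows that $p_a\le\mu_a$. By regularity,
$$0\le\mu_a-p_a(x)\le C(1-x_a)^\gamma. \tag{4}$$
We say that pull $t$ *loses* $\mu^*-p_{I_t}(x(t-1))\ge0$. The total loss $\mathcal L$ satisfies $\mathbb E\mathcal L=\mu^*T-\mathbb E\Gamma_T$.

*Proof of Proposition 1.* The first claim follows from $\mathcal L\ge0$. If a best arm is always pulled, its share stays bounded below, so each success takes $O(1)$ pulls in expectation. After $i$ successes, each pull loses at most $C(i+1)^{-\gamma}$ by (4). Sum over $i<T$. ∎

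**The rate $h_T$.** Define
$$\Phi(n,h)=n\rho(h)+\sum_{0\le i<T}\Big(\frac n{n+i}\Big)^\gamma.$$
We claim that
$$\Phi(h_T^{-d_0},h_T)=\Theta(Th_T^\beta). \tag{5}$$
Write $h=h_T$ and $n=h^{-d_0}$. The sum has order $n^\beta T^{1-\beta}$ if $\beta<1$, and $n\ln T$ otherwise. Also $\rho(h)$ has order $1$, $\ln T$ or $h^{1-\alpha}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. There are three cases.

- If $\alpha\le1\le\beta$, then $n=Th^\beta/\ln T$, and the sum has order $Th^\beta$.
- If $\beta<1$ and $\alpha\le2-\beta$, then $n=Th$, and again the sum has order $Th^\beta$.
- Otherwise $\alpha>1$ and $n=Th^{\beta+\alpha-1}$, and $n\rho(h)$ has order $Th^\beta$.

In each case the other term is $O(Th^\beta)$.

**Change of measure.** We use the following standard fact [8, Chapters 14 and 15]. For a stopping time $\tau\le T$, the relative entropy between the laws of the history through $\tau$, under $p$ and under $p'$, is
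$$\mathbb E_p\sum_{t\le\tau}\mathrm{kl}\big(p_{I_t}(x(t-1)),\,p'_{I_t}(x(t-1))\big).$$
Here $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$ is the Bernoulli relative entropy. By Pinsker's inequality, the total variation distance is at most the square root of half the displayed quantity.

### A.2 Proof of Theorem 1

**Step 1: a family of environments.** Let $V(N)=2|N|+\|N\|$ and $v=2+m^{-1/2}$. Then $V(N)\ge v|N|$, with equality exactly when all coordinates agree. The derivative $\partial_aV=2+N_a/\|N\|$ depends only on the shares, and
$$0\le V(N+e_a)-V(N)-\partial_aV(N)\le C/|N|. \tag{6}$$

Let $\chi(u)=u^{\alpha\psi(4mu)}$. Then $\chi\le1$, with equality for $u\ge1/(4m)$. The ratio $\chi(u)/u^\alpha$ is smooth and at least one on $[0,1]$. For a *penalty* $r:\Delta\to[0,1]$, define
$$p_a^r(x)=\frac{\chi(x_a)}{\partial_aV(x)+r(x)\mathbb 1\{a=m\}}.$$

Let $\mathbb B(y,h)$ denote a closed ball in the hyperplane of $\Delta$. Put $y_0=(1,\dots,1,2)/(m+1)$ and $h_0=1/(4(m+1))$. Call $r$ *admissible* if it is constant outside $\mathbb B(y_0,h_0)$, vanishes somewhere in that ball, and has $C^\beta$ norm below a small constant. For such $r$ we have $p^r\in\mathcal G$.

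Suppose that $\alpha=0$ and $\beta\ge1$, so that $q_a=\partial_aV+r\mathbb 1\{a=m\}$. We have
$$\partial_a^2V=\frac{\|N\|^2-N_a^2}{\|N\|^3}\ge0,\qquad \partial_b\partial_aV=-\frac{N_aN_b}{\|N\|^3}\le0\quad(b\ne a).$$
When the shares lie in $\mathbb B(y_0,h_0)$, these derivatives have magnitude at least $c/|N|$. The local Lipschitz constant of $r(N/|N|)$ is at most $C\|r\|_{C^\beta}/|N|$, which is smaller. So $q_a$ is nondecreasing in $N_a$ and nonincreasing in $N_b$, and $p^r\in\mathcal G^-$.

**Step 2: regret is large unless the platform finds a small penalty.**

**Lemma 3.** *Let $r$ be admissible and $0<\epsilon\le1$. Let $\mathcal E$ be the event that $r(x(t))\ge\epsilon$ for all $t<T$. If $\mathbb P(\mathcal E)\ge5/6$, then $R_T(p^r)\ge c\epsilon T-CT^{1-\gamma/2}$.*

*Proof.* We first bound the oracle from below. Choose $y\in\mathbb B(y_0,h_0)$ with $r(y)=0$, and note that $1/3\le y_a/y_m\le1$ for all $a$. Let $n=\lfloor T/(vm)\rfloor$. Take a path through the count vectors $S=\lfloor iy/y_m\rfloor$ for $i=0,\dots,n$, and then on to $S=n\mathbf1$.

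At stage $i$ of the first leg, the shares are within $C/(i+1)$ of $y$, so $r\le C(i+1)^{-\gamma}$. The second leg does not use arm $m$ and pays no penalty. Apart from $O(1)$ initial steps, each of cost $O(1)$, all shares are at least $1/(4m)$. By (6), the total cost is at most
$$V(\theta+n\mathbf1)-V(\theta)+O(T^{1-\gamma}\ln T)\le T+O(T^{1-\gamma}\ln T).$$
The path has $mn$ steps, so (3) gives $\mathrm{OPT}_T\ge T/v-CT^{1-\gamma/2}$.

For the given policy, define
$$D=V(N(T))-v|N(T)|+\sum_{t\le T}X_t\mathbb 1\{I_t=m\}\,r(x(t-1))\ \ge0.$$
By (2), (6) and $\chi\le1$,
$$v\,\mathbb E\Gamma_T+\mathbb ED\le T+C\ln T.$$
If $x_m(T)\le1/(2m)$, then $V(N(T))-v|N(T)|\ge c\Gamma_T$. Otherwise $S_m(T)\ge\Gamma_T/(2m)-\theta_m$. In both cases $D\ge c\epsilon\Gamma_T-C$ on $\mathcal E$. Since $\Gamma_T\le T$, we obtain
$$\mathbb ED\ge c\epsilon(\mathbb E\Gamma_T-T/6)-C.$$
If $\mathbb E\Gamma_T\ge T/4$, it follows that $\mathbb E\Gamma_T\le T/v-c\epsilon T+C\ln T$. If $\mathbb E\Gamma_T<T/4$, the same bound holds because $v<3$. ∎

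**Step 3: hiding the zero.** Take radii with $h_j\le h_{j-1}/4$ for $j\ge1$, and heights $\epsilon_j\ge0$ with $\sum_j\epsilon_jh_j^{-\beta}\le c_0$. Successively draw $y_j$ uniformly from $\mathbb B(y_{j-1},h_{j-1}/4)$, and set
$$r(x)=\sum_{j\ge1}\epsilon_j\big(1-\psi(\|x-y_j\|/h_j)\big).$$
Then $\|r\|_{C^\beta}\le Cc_0$. Since $\mathbb B(y_j,h_j)\subseteq\mathbb B(y_{j-1},h_{j-1}/2)$, the penalty vanishes at $\lim_jy_j$. It is therefore admissible when $c_0$ is small.

Let $\pi_{j,T}$ be the probability, given $r$, that $x(t)\in\mathbb B(y_j,h_j)$ for some $t<T$. Outside this ball, $r$ is at least $\epsilon_j$ and equals
$$\bar r_j(x)=\sum_{i<j}\epsilon_i\big(1-\psi(\|x-y_i\|/h_i)\big)+\sum_{i\ge j}\epsilon_i,$$
which depends only on $y_1,\dots,y_{j-1}$. The processes under $r$ and $\bar r_j$ can be coupled to agree until they enter the ball, even with exact observations. So $\pi_{j,T}$ may be computed under $\bar r_j$.

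A success moves the shares by at most $\sqrt2/(|N|+1)$. Every trajectory thus lies on a curve of length at most $C\ln T$. Its $h_j$-neighborhood is covered by $Ch_j^{-1}\ln T$ balls of radius $2h_j$, and so has volume at most $Ch_j^{m-2}\ln T$. Fubini's theorem gives, with expectation over the centers,
$$\mathbb E\,\pi_{j,T}\le C\,h_j^{m-2}\,h_{j-1}^{-(m-1)}\ln T. \tag{7}$$
Whenever $\pi_{j,T}\le1/6$, Lemma 3 applies with $\epsilon=\epsilon_j$.

**Step 4: choosing the scales.**

*Part 1.* Take $h_1=c(\ln T)^{-1/(m-2)}$, $\epsilon_1=c_0h_1^\beta$, and $\epsilon_j=0$ for $j>1$. For small $c$, (7) gives $\mathbb E\pi_{1,T}\le1/6$. Hence some choice of center has $\pi_{1,T}\le1/6$.

*Part 2.* Take $\epsilon_j=c_02^{-j}h_j^\beta$ and $h_j=\kappa_j(\ln T_j)^{-1/(m-2)}$. By (7) we can choose $\kappa_j$, depending only on $j$ and $h_{j-1}$, so that $\mathbb E\pi_{j,T_j}\le2^{-j}$. Then choose $T_j>T_{j-1}$ so large that $h_j\le h_{j-1}/4$ and the bound of Lemma 3 exceeds $\eta_{T_j}T_j(\ln T_j)^{-\beta/(m-2)}$. By the Borel–Cantelli lemma, almost surely $\pi_{j,T_j}\le1/6$ for all large $j$.

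*Part 3.* Take $h_j=h_{j-1}^4$ and $\epsilon_j=c_02^{-j}h_j^\beta$. Let $j=j(T)$ be the first index with $h_{j-1}\le(\ln T)^{-3/2}$. For large $T$ we have $h_j\ge(\ln T)^{-24}$, so $\epsilon_j\ge c_0(\ln T)^{-24(\beta+1)}$. By (7),
$$\mathbb E\pi_{j,T}\le Ch_{j-1}^{3m-7}\ln T\le C(\ln T)^{-2}.$$
Hence $\sum_TT^{-1}\mathbb 1\{\pi_{j(T),T}>1/6\}$ has finite expectation. By Kronecker's lemma, the exceptional horizons almost surely have density zero. ∎

### A.3 Proof of Theorem 2

**Part 1.** Let $h=h_T$, $\epsilon=h^\beta$ and $n=h^{-d_0}$. For $\sigma\in\{-1,0,1\}^m$, define
$$p_a^\sigma(x)=x_a^\alpha\Big[\tfrac12-\tfrac14(1-x_a)^\gamma+\epsilon(1+\sigma_a)\,\psi\Big(\frac{1-x_a}h\Big)\Big].$$
These environments lie in $\mathcal G^+$ and have $\mu_a=\frac12+\epsilon(1+\sigma_a)$. Since $\beta/d<\gamma$, Proposition 1 shows that it suffices to prove $\mathbb E_\sigma\mathcal L\ge c\epsilon T$ for some $\sigma$.

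A *test* of arm $a$ is a pull of $a$ made when $x_a>1-h$. Let $\tau_a$ be the time of the $H$-th test, where $H=\lceil c_2\epsilon^{-2}\rceil=o(T)$. The environments $\sigma=0$ and $\sigma=\pm e_a$ differ only on tests of $a$. There the success probabilities lie in $[1/4,3/4]$ and differ by at most $\epsilon$. For small $c_2$, the laws of the history through $\tau_a\wedge T$ are therefore within $1/(8m)$ in total variation.

*Case 1: $\mathbb P_0(\tau_a>T/2)\ge1/(4m)$ for some $a$.* Under $\sigma=e_a$, this event has probability at least $1/(8m)$. On it, all but $H$ of the first $\lfloor T/2\rfloor$ pulls lose at least $\epsilon$, as required.

*Case 2: there is no such arm.* With $\mathbb P_0$-probability at least $3/4$, every $\tau_a$ is at most $T/2$. Let $Z_1\le\dots\le Z_m$ be the total popularities just before these $m$ times, in chronological order.

Any test requires total popularity at least $\min_b\theta_b/h$. By Azuma's inequality, the probability that some arm has $H-1$ tests and fewer than $(H-1)/8$ successes among its first $H-1$ tests is $o(1)$. Outside that event,
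$$Z_1\ge c\max\{h^{-1},h^{-2\beta}\}.$$
The arm tested at the $j$-th of these times has popularity at least $Z_j/2$, and has share below $h$ at the next one. Thus $Z_{j+1}\ge Z_j/(2h)$, and $Z_m\ge c_3n$ for a constant $c_3$.

Consequently, for some $a$, the event $\{\tau_a\le T/2,\ |N(\tau_a)|\ge c_3n\}$ has $\mathbb P_0$-probability at least $1/(2m)$. Under $\sigma=-e_a$ it has probability at least $3/(8m)$. Work in this environment, condition on a history through $\tau_a$ in this event, and write $Z=|N(\tau_a)|$. Note that $x_a(\tau_a)>1-h$.

Each later pull of $a$ loses at least $\epsilon$. So either $\mathcal L\ge\epsilon T/4$, or there are at least $T/4$ later pulls of other arms. Each of those loses at least $x_a^\gamma/4$. After $i$ of them,
$$x_a\ge\frac Z{2(Z+i)}\ge\frac{cn}{n+i}.$$
Their total loss is then at least a constant times the sum in $\Phi(n,h)$. If $\alpha\le1$, this sum is $\Theta(\Phi(n,h))$.

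If $\alpha>1$, let $U=\lfloor c_4nh^{1-\alpha}\rfloor$. Until the other arms gain $hZ$ further successes, their combined share is at most $2h$. Until then, each of their pulls succeeds with probability at most $(2h)^\alpha$ and loses at least $1/8$. By Markov's inequality, they gain $hZ$ successes within $U$ pulls with probability at most $U(2h)^\alpha/(hZ)$, which is at most $1/2$ for small $c_4$.

For every $\alpha$, then, $\mathcal L\ge c\min\{\epsilon T,\Phi(n,h)\}$ with conditional probability at least $1/2$. Equation (5) completes the proof of part 1.

**Part 2.** Let $\epsilon=n_T^{-1/2}$ and $H=\lceil c_2n_T\rceil$. In model (1), let environment 0 have $\mu_1=\frac12+\epsilon$ and all other means $\frac12$. Environment 1 changes $\mu_2$ to $\frac12+2\epsilon$. By Proposition 1 with $\beta=\alpha$, it again suffices to prove $\mathbb E\mathcal L\ge c\epsilon T$ in one of them.

Let $\tau$ be the time at which $S_2$ reaches $H$. In either environment,
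$$\mathbb E\sum_{t\le\tau\wedge T}\mathbb 1\{I_t=2\}\,p_2(x(t-1))\le H. \tag{8}$$
A pull of arm 2 contributes at most $C\epsilon^2p_2$ to the relative entropy. So, for small $c_2$, the laws of the history through $\tau\wedge T$ are within $1/4$ in total variation.

*Case 1: $\mathbb P_0(\tau>T/2)\ge1/2$.* Then $\mathbb P_1(\tau>T/2)\ge1/4$. In environment 1, every pull loses at least $\epsilon$ unless it is a pull of arm 2 with $p_2\ge1/2$. By (8), the expected number of such pulls through $\tau\wedge T$ is at most $2H$. Thus $\mathbb E_1\mathcal L\ge\epsilon(\lfloor T/2\rfloor/4-2H)$.

*Case 2: $\mathbb P_0(\tau\le T/2)\ge1/2$.* Work in environment 0, where pulls of arms other than 1 lose at least $\epsilon$. If $\alpha<1$, a pull of arm 1 after $\tau$ loses at least $\lambda_2/2\ge c(H/T)^\alpha\ge c\epsilon$, and we are done.

Let $\alpha\ge1$. We may assume $\mathbb E\mathcal L\le\epsilon T/20$. The quantity $\mu_1T-S_1(T)$ is the sum of
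$$\sum_{t\le T}\big(\mu_1-\mathbb 1\{I_t=1\}p_1(x(t-1))\big)\in[0,\mathcal L/\epsilon]$$
and a centered martingale term of variance at most $T$. Markov's inequality gives $\mathbb P(S_1(T)<T/4)\le1/4$. So with probability at least $1/4$, both $S_1(T)\ge T/4$ and $S_2(T)\ge H$.

By (2), $\mathbb E\mathcal L=\mathbb E\sum_tX_t(\mu_1Q_t-1)$, and every summand is nonnegative. A success of arm 1 contributes at least $(N_2/N_1)^\alpha$. A success of arm 2 contributes at least $(N_1/N_2)^\alpha$.

Put $u=H$ if $\alpha>1$, and $u=\sqrt{HT}$ if $\alpha=1$. On the event above, distinguish whether $S_2$ reaches $H/2$ before $S_1$ reaches $u$. The sum is at least
$$c\min\Big\{\sum_{u\le i<T/4}(H/i)^\alpha,\ \ H(u/H)^\alpha\Big\}.$$
This is at least $cH$ if $\alpha>1$, and at least $cH\ln T$ if $\alpha=1$. Both have order $\epsilon T$. ∎

### A.4 Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Let $z/M$ be a grid point, and let $l$ be the second largest coordinate of $z$. If $l\ge2$, define the parent of $z$ by moving one unit from that coordinate to the largest, breaking ties by index. The maximum coordinate increases, so this defines a forest. Its roots are the $m$ points with $l=1$.

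Crossing the edge to the parent in both directions has $F$-length at most
$$\ln\frac l{l-1}+\ln\frac{l+1}l\le\frac3l.$$
At most $m^2l^{m-2}$ points have a given value of $l$. Depth-first traversal of all the trees therefore has length at most $3m^2\sum_{l\le M}l^{m-3}$. Passing between roots adds at most $m\ln M$. Finally, delete repeated visits using the triangle inequality. ∎

*Proof of Theorem 3.* We have $M\le T^{c_1}$ and $J\le M^{m-1}$. Any fixed power of $M$ or $J$ can thus be made smaller than a prescribed power of $T$ by decreasing $c_1$.

**Step 1: exploration is short.** By Lemma 1, for small $c_1$ all $n_i$ lie in $[T^{1/4},T^{1/2}]$. Since $n_{i+1}y^{i+1}\ge n_iy^i$, each target dominates the counts at the end of the preceding stop. The same holds for $s\mathbf1$, because $s\ge T^{3/4}$.

While sampling at stop $i$, we have $N=n_iy^i+O(JH)$. The shares are therefore within $CJT^{-1/8}$ of $y^i$, and each is at least $1/(2M)$. By Lemma 2, the time $\tau_0$ at which $S=s\mathbf1$ is reached satisfies
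$$\mathbb E\tau_0\le C(s+JM^\alpha T^{1/2})\le CT^{1-c}.$$

**Step 2: estimation.** The function $G_a$ takes values in $[1/L,L]$ and has $C^\beta$ norm at most $C$. A sample taken at shares $x$ has mean $G_a(x)$ and variance at most $L^2$, and the samples are independent. The largest error $\delta$ over all arms and grid points thus satisfies
$$\mathbb E\delta\le CJ\big((JT^{-1/8})^\gamma+H^{-1/2}\big)\le CT^{-c}.$$

To define $\hat G_a(x)$, choose an integer vector $z\ge\mathbf1$ with $|z|=M-k$ and $\|z-Mx\|\le C$. Interpolate at the grid points $(z+w)/M$, where $w$ ranges over nonnegative integer vectors with $|w|=k$. These points determine a unique interpolating polynomial of degree at most $k$ on the hyperplane [10]. Indeed, their number equals the dimension of that polynomial space, and their Lagrange polynomials are
$$\prod_b\binom{Mx_b-z_b}{w_b}.$$
These are bounded by a constant at our point $x$. Comparison with the Taylor polynomial of $G_a$ at $x$ gives $|\hat G_a(x)-G_a(x)|\le C(M^{-\beta}+\delta)$. Clipping does not increase this error.

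Consequently, all estimated and true step costs are within a factor $1+\zeta$ of each other, where
$$\zeta\le C,\qquad \mathbb E\zeta\le C(M^{-\beta}+T^{-c}).$$

**Step 3: the plan is nearly optimal from its starting point.** Let $K(u)$ be the largest number of steps in a path from $\theta+s\mathbf1$ with true cost at most $u$. Every step costs at least one, so truncating a path gives
$$K(u')\le K(u)+(u'-u)_++1. \tag{9}$$
The plan has at least $K(T/(1+\zeta))\ge K(T)-\zeta T-1$ steps, and true cost at most $(1+\zeta)T$. It has $O(T)$ steps, so each costs at most $\bar q=C(T/s)^\alpha\le C\sqrt T$. By (3),
$$\mathbb E\Gamma_T\ge K(T)-C(TM^{-\beta}+T^{1-c}). \tag{10}$$

**Step 4: the starting point matters little.** Run the oracle, and translate its realized path by $s\mathbf1$. The translated path has $\Gamma_T$ steps and cost
$$\tilde{\mathcal C}=\sum_{t\le T}X_t\tilde Q_t,\qquad \tilde Q_t=q_{I_t}(N(t-1)+s\mathbf1)\le\bar q.$$
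By (9), $\Gamma_T\le K(T)+(\tilde{\mathcal C}-T)_++1$.

At most $sT^\xi+1$ steps start from a state with $|N|\le sT^\xi$. After translation, each of them costs at most $CT^{\alpha\xi}$. Together they contribute at most $CT^{1-\xi}$ to $\tilde{\mathcal C}$.

When $|N|>sT^\xi$, the translated shares $\tilde x$ satisfy
$$\tilde x_a\ge x_a/(1+mT^{-\xi}),\qquad \|\tilde x-x\|\le CT^{-\xi}.$$
Hence $\tilde Q_t\le(1+CT^{-\gamma\xi})Q_t$. At these times, $X_t\tilde Q_t$ has conditional mean at most $1+CT^{-\gamma\xi}$ and conditional second moment at most $C\bar q$. Subtracting the conditional means leaves a martingale of variance at most $CT\bar q$. Therefore
$$\mathbb E(\tilde{\mathcal C}-T)_+\le C(T^{1-\gamma\xi}+T^{3/4}),$$
and $\mathrm{OPT}_T\le K(T)+CT^{1-c}$.

Combining this with (10) gives $R_T\le C(TM^{-\beta}+T^{1-c})$. Finally, $M=\Theta((\ln T)^{1/(m-2)})$ if $m\ge3$, and $M=\Theta(T^{c_1})$ if $m=2$. ∎

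### A.5 Proof of Theorem 4

In both parts $B\to\infty$. So $H_j\ge n_{j-1}$ for large $T$, and the estimator is well defined.

**Estimation.** While arm $j$ is being pulled in stage $j$, the other arms have a fixed total popularity $D=\Theta(n_{j-1})$. The shares lie on a segment $(1-u)e_j+uz$, and $u_i=D/(D+\theta_j+i)$. The $W_i$ are independent geometric variables with means $\phi(u_i)$, where
$$\phi(u)=1/p_j\big((1-u)e_j+uz\big).$$
This function has $C^\beta$ norm at most $C$ on $[0,1/2]$, and $\phi(0)=1/\mu_j$.

All nodes used by the estimator are at most $C/B$. The Lagrange weight at zero of the $l$-th node is
$$\prod_{l'\ne l}\frac{D+\theta_j+i+lH_j}{(l-l')H_j},$$
which is bounded in absolute value by a constant. By Taylor's theorem, $\hat\nu_j$ has bias $O(B^{-\beta})$ as an estimate of $1/\mu_j$. Distinct values of $i$ use disjoint samples. So $\hat\nu_j$ is an average of $H_j\ge cBn_0$ independent variables with uniformly exponential tails. Also,
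$$\mu^*-\mu_{\hat a}\le\frac1{\mu_{\hat a}}-\frac1{\mu^*}\le2\max_j\Big|\hat\nu_j-\frac1{\mu_j}\Big|. \tag{11}$$

**Regret.** Every balanced move starts with all shares at least $c/B$. Between moves, the arm being pulled has share at least $c$. By Lemma 2, reaching $S=n_m\mathbf1$ takes expected time at most $Cn_m\rho(1/B)$.

After that, each success takes $O(1)$ pulls in expectation. After $i$ further successes, (4) gives $\mu_{\hat a}-p_{\hat a}\le C(n_m/(n_m+i))^\gamma$. Hence
$$R_T\le\mathbb E\mathcal L\le T\,\mathbb E[\mu^*-\mu_{\hat a}]+C\,\Phi(n_m,1/B).$$

For part 1, $Bn_0\ge h_T^{-2\beta}$, so the first term is $O(Th_T^\beta)$ by (11). Since $n_m=\Theta(h_T^{-d_0})$, the second term has the same order by (5).

For part 2, fix $p$. The bias tends to zero, so Bernstein's inequality shows that $\mathbb P(\mu_{\hat a}<\mu^*)\le Ce^{-cBn_0}=o(1/T)$. Here $n_m=\tilde O(\ln T)$ and $\rho(1/B)=\tilde O(1)$. The sum in $\Phi$ is $O(n_m\ln T)$ if $\beta\ge1$, and $O(n_m^\beta T^{1-\beta})$ otherwise. ∎

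### A.6 Proof of Theorem 5

After stage $j$ every count is at most $2n_j$, so the next target is feasible. During the random pulls of stage $j$, we have $x_b\le4/B$ for $b\ne j$. Thus $\lambda_b\le L^2(4/B)^\alpha\le1/(4m)$, and $\lambda_j\ge3/4$.

Let $P_{ja}$ be the average of $p_a(x(t-1))$ over these $n$ times. The matrix $(P_{ja}/\mu_a)$ is stochastic, with diagonal entries at least $3/4$. With $\nu_a=1/\mu_a$, it follows that
$$P\nu=\mathbf1,\qquad \|Pw\|_\infty\ge\|w\|_\infty/(2L)\quad\text{for all }w.$$
Since $\nu\in[1,L]^m$, the definition of $\hat\nu$ gives
$$\|P(\hat\nu-\nu)\|_\infty\le\|(P-\hat P)\hat\nu\|_\infty+\|(\hat P-P)\nu\|_\infty.$$
Therefore $\|\hat\nu-\nu\|_\infty\le C\max_{j,a}|\hat P_{ja}-P_{ja}|$. Each $\hat P_{ja}-P_{ja}$ is an average of $n$ martingale differences bounded by $m$. Azuma's inequality and (11) yield
$$\mathbb P(\mu^*-\mu_{\hat a}\ge u)\le Ce^{-cnu^2}\qquad(u>0).$$

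Since $B$ is constant, Lemma 2 shows that exploration takes expected time $O(n)$. It ends with all counts of order $n$. After that, each success of $\hat a$ takes $O(1)$ pulls in expectation. After $i$ further successes,
$$\mu_{\hat a}-p_{\hat a}=\mu_{\hat a}\sum_{b\ne\hat a}\lambda_b\le C\Big(\frac n{n+i}\Big)^\alpha.$$
Summing over $i<T$ gives
$$R_T\le T\,\mathbb E[\mu^*-\mu_{\hat a}]+C\begin{cases}n^\alpha T^{1-\alpha},&\alpha<1,\\ n\ln T,&\alpha=1,\\ n,&\alpha>1.\end{cases}$$

The first term is $O(T/\sqrt n)$ uniformly over $\mathcal G^=$, and the choice $n=\lceil n_T\rceil$ proves part 1. In a fixed environment with $n=\lceil\ln T\ln\ln T\rceil$, the first term is $o(1)$, which proves part 2. ∎
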